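# Learning Automata from Unordered Examples with Square-Root Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porat and Feldman showed that the regular languages can be identified with finite storage from lexicographically ordered examples, but not from examples in arbitrary order. We determine how fast the storage must grow in the second case. The alphabet has at least two letters, every string is presented exactly once, and no bound on the target is given. We count the storage kept between examples and ignore factors polynomial in the length of the longest string seen. For rational α, β ≥ 0, a deterministic learner can work with storage $n^\beta t^\alpha$ after $t$ examples of an $n$-state target if and only if α ≥ 1/2 and α(1+β) ≥ 1. In particular, storage $n\sqrt t$ suffices, and neither exponent can be lowered. The condition α ≥ 1/2 also applies to randomized learners with a worst-case storage bound. Our algorithm uses exhaustive search. We show that a deterministic polynomial-time learner with α < 1 would make it possible to factor Blum integers efficiently.

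**Keywords.** Learning, finite automata, iterative learning, storage lower bounds

## 1. Introduction

A learner with limited memory must discard data before it knows which data will matter. The cost of doing so depends on the order in which the data arrive. Porat and Feldman (1991) gave a striking instance for deterministic finite-state automata (DFSA). When labelled strings arrive in lexicographic order, shorter strings first, their algorithm identifies every regular language with storage polynomial in the size of its automaton. When the same strings arrive in arbitrary order, they proved that no learner can manage with finite storage.

Their theorem gives no rate of growth. It allows the possibility that logarithmic storage suffices, and also the possibility that almost every example must be kept. We show that the answer is the square root of the number of examples.

A small example shows the difficulty. Suppose that the learner sees many negative strings of length $p$, and then many positive strings of length $p$ that all begin with a word $u$. A reasonable guess is that all such extensions of $u$ are positive. Some of them, however, may have occurred among the negative examples, when there was no reason to remember them. They will never be shown again.

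Our algorithm turns this last fact to its advantage: a forgotten exception can be recognized by its *absence* from the rest of the sample. The learner keeps about $\sqrt t$ of the first $t$ examples, chosen so that any $n$-state automaton consistent with them has only about $n\sqrt t$ exceptions in the past. It also keeps checksums of the strings that arrive later, from which it eventually solves for those exceptions.

To state the result, let $n$ be the number of states of the minimum DFSA for the target. Let $\ell$ be two more than the length of the longest of the first $t$ strings. Call a learner **(α, β)-bounded** if, for some constant $C$, its storage after $t\ge1$ examples is at most
$$C\,n^\beta\,t^\alpha\,\ell^{\,C}$$
bits, for every regular target and every order of presentation. The learner is not told $n$.

**Theorem 1.** *Fix an alphabet with at least two letters, and rational numbers α, β ≥ 0. There is a deterministic (α, β)-bounded learner that identifies every regular language from every complete sample without repetitions if and only if*
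$$\alpha\ge\tfrac12\qquad\text{and}\qquad\alpha(1+\beta)\ge1 .$$

Thus $n\,t^{1/2}$, $n^{1/2}t^{2/3}$ and $t$ are three points on an optimal trade-off. No polynomial in $n$, however large, brings the exponent of $t$ below 1/2.

Section 2 reviews related results. Section 3 gives the algorithm, its proof and its storage analysis. Section 4 proves the matching lower bound. Section 5 considers learners that use random choices and learners that must run in polynomial time.

## 2. Relation to previous work

Identification in the limit is due to Gold (1967), and iterative learning to Wiehagen (1976). The closest result to ours is the impossibility theorem in Section 4 of Porat and Feldman (1991). We use their non-repetitive complete samples and replace their finite working storage by storage that may grow. Their proof exchanges blocks of examples that leave the learner in the same state. Our lower bounds combine that idea with counting.

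Freivalds, Kinber and Smith (1995) measured a learner's long-term memory against the amount of data read, and distinguished it from the scratch space used within a step. We make the same distinction. Their work and that of Ambainis (1995) concern classes of recursive functions. We know of no earlier bound of the form $\mathrm{poly}(n,\ell)\,t^{1-\varepsilon}$ for all regular languages in arbitrary order.

Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026) study space-bounded learning of regular languages from positive examples, with a known bound on the number of states. They show that exact identification then takes storage exponential in that bound. In our setting both labels are available and the bound is unknown, so the question is how storage depends on $t$.

The algorithm uses two known techniques. One is the construction of a small representative subset by repeated merging and halving (Matoušek, 1995), applied to streams by Bagchi, Chaudhary, Eppstein and Goodrich (2007). We need relative error, as in Har-Peled and Sharir (2011), for automata of all sizes at once, and we prove the version required. The other is the recovery of a small set from algebraic checksums, as in set reconciliation (Minsky, Trachtenberg & Zippel, 2003) and the BCH sketches of Dodis, Ostrovsky, Reyzin and Smith (2008).

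A checksum cannot be enlarged after its data have gone by, and a learner that does not know $n$ cannot choose the right size in advance. The main new step is a chain of checksums that overcomes this obstacle.

## 3. Learning with sublinear storage

### 3.1. Notation and definitions

The alphabet Σ is fixed and has $a\ge2$ letters, two of which we call 0 and 1. Logarithms have base 2, and ⊕ denotes symmetric difference. Constants in $O(\cdot)$ may depend on $a$ and α.

- A *complete sample* for $L$ lists every string of Σ\* exactly once, labelled + if it is in $L$ and − otherwise.
- A *learner* holds a binary string, its *configuration*. It computes each configuration from the previous one and the new example. Its *guess* is a DFSA determined by the configuration.
- The *storage* is the length of the configuration. Scratch space erased before the next example is not counted.
- A learner *identifies* $L$ if, on every complete sample for $L$, its guesses are eventually constant and accept $L$.

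A DFSA $M$ with $|M|=k$ states has state set $\{1,\dots,k\}$ and initial state 1. Fix an effective list of all DFSA in order of size. The word "first" refers to this list. There are $k^{ak}2^k$ automata with $k$ states, so the increasing function $d(k)=k(a\lceil\log k\rceil+2)$ satisfies
$$\sum_M \exp(-d(|M|))\le1. \tag{1}$$

For a finite set $Z$ of examples, $\mathrm{err}_Z(M)$ is the number that $M$ labels wrongly. We write $\kappa(Z)$ for the least size of a DFSA consistent with $Z$. If $Z$ is taken from the first $t$ examples, then
$$\kappa(Z)\le\min\{n,\,t\ell\}, \tag{2}$$
since both the target and a prefix tree with a rejecting sink are consistent with it.

Put $\Lambda=\log(t\ell)$. As the strings are distinct, $\Lambda=O(\ell)$.

### 3.2. The learning algorithm

Fix a rational α with 0 < α ≤ 1. The learner maintains a summary of past examples, a sequence of automata, and a set of checksum registers.

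**The summary.** Let $Z$ be a set of $2m$ examples, and let $0<\gamma\le1/2$ be rational. The subroutine *halve*$(Z,\gamma)$ returns a subset $Z'$ of size $m$ such that
$$(1-\gamma)\,\mathrm{err}_Z(M)\le 2\,\mathrm{err}_{Z'}(M)+\frac{d(|M|)}{2\gamma}\quad\text{for every DFSA }M. \tag{3}$$
Lemma 1 below shows that such a subset can be found.

*Period* $j\ge0$ consists of the times $2^j\le t<2^{j+1}$. It has its own buffers, numbered $0,\dots,j$, and parameters
$$m_j=2^{\lceil\alpha j\rceil},\qquad\gamma_j=\frac1{2j+2}.$$
Each example of the period enters buffer 0. Whenever a buffer holds $2m_j$ examples, it is emptied, and the $m_j$ examples selected by *halve* with parameter $\gamma_j$ enter the next buffer. The buffers of finished periods are kept unchanged.

The *summary* $T_t$ is the union of all buffers after $t$ examples. We will bound the past errors of a $k$-state automaton consistent with the summary by
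$$e(k,j)=\min\bigl\{2^{j+1},\ 2(j+1)^3\,d(k)\,2^{\lfloor(1-\alpha)j\rfloor}\bigr\}.$$

**Epochs.** Each period is divided into one or more *epochs*, numbered consecutively from 1 over the whole sample. Epoch $i$ has a size budget $k_i$ and a capacity $e_i$, both fixed when it opens. When it closes, the learner stores an automaton $M_i$, whose language we denote by $H_i$. Put $k_0=1$ and $H_0=\emptyset$.

**Checksums.** Divide Σ\* into the finite *bands*
$$B_b=\{x:2^b\le|x|+1<2^{b+1}\},\qquad b\ge0 .$$
Fix, effectively in $b$, an injection $\xi_b$ of $B_b$ into the nonzero elements of the field $GF(2^w)$, where $w=\lceil\log a\rceil2^{b+1}$. For a set $Y$ of strings, define
$$\sigma_{i,b}(Y)=\Bigl(\sum_{x\in Y\cap B_b}\xi_b(x)^q\Bigr)_{q=1,\dots,2e_i}.$$

For each epoch $i$ and band $B_b$ there is a register $R_{i,b}$ holding a vector of this kind, initially zero. Each band also has a counter of the strings received from it. A band is *complete* when its counter equals $|B_b|$. No space is allocated to bands beyond the highest one encountered.

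Figure 1 gives the update. Initially $i=0$ and the guess is a one-state automaton.

```
on the t-th example ±x:
  compute T_t from T_(t-1) and ±x;
  if t is a power of 2 (including 1) or κ(T_t) > k_i then
      if i ≥ 1 then                          /* close epoch i */
          M_i ← first DFSA consistent with T_(t-1);
          guess ← first DFSA that agrees with recover(b)
                  on B_b, for every complete band B_b;
      i ← i + 1;                             /* open a new epoch */
      k_i ← least power of 2 that is ≥ max(k_(i-1), κ(T_t));
      e_i ← e(k_i, ⌊log t⌋);
  {x belongs to epoch i, and κ(T_t) ≤ k_i}
  let B_b be the band of x, and increase its counter;
  if H_(i-1) gives x the wrong label then
      add σ_(i,b)({x}) to R_(i,b);
  for h = 1, ..., i-1 do
      if x ∈ H_h ⊕ H_(h-1) then add σ_(h,b)({x}) to R_(h,b)
```

*Figure 1.* Processing one example.

The subroutine *recover*$(b)$ is called as epoch $i$ closes. It sets $D_0=\emptyset$. For $h=1,\dots,i$, it finds the set $D_h\subseteq B_b$ of at most $e_h$ strings that satisfies
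$$\sigma_{h,b}(D_h)=R_{h,b}+\sigma_{h,b}(H_h\oplus H_{h-1}\oplus D_{h-1}). \tag{4}$$
It returns $(H_i\cap B_b)\oplus D_i$.

The registers of an epoch continue to be updated after the epoch has closed. This is how the later part of the sample supplies information about the earlier part.

### 3.3. The correctness proof

We first establish the property of the summary, and then show that *recover* is exact.

**Lemma 1.** *A subset $Z'$ satisfying (3) exists and can be computed.*

*Proof.* Split $Z$ into $m$ pairs and choose one example from each, independently and uniformly. Fix $M$. Suppose that $M$ makes $z$ errors on a pair and $z'$ errors on its chosen member. The expectation of $\exp(2\gamma(z-2z'))$ is 1 when $z$ is 0 or 2, and is $\cosh2\gamma$ when $z=1$. In every case it is at most $\exp(2\gamma^2z)$. Multiplying over the pairs gives
$$\mathbf E\exp\bigl(2\gamma\,[(1-\gamma)\mathrm{err}_Z(M)-2\,\mathrm{err}_{Z'}(M)]\bigr)\le1 .$$
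Multiply by $\exp(-d(|M|))$ and sum over $M$. By (1), some choice of $Z'$ makes the resulting sum at most 1. Each term is then at most 1, which is (3).

Inequality (3) is automatic when $d(|M|)\ge2m$. Hence only finitely many automata need to be checked, and $Z'$ can be found by search. ∎

**Lemma 2.** *Let $t$ lie in period $j$. A DFSA with at most $k$ states that is consistent with $T_t$ errs on at most $e(k,j)$ of the first $t$ examples.*

*Proof.* Let $M$ be such an automaton. Consider the examples of period $j$ received so far, and write $m=m_j$ and $\gamma=\gamma_j$. Give buffer $v$ the weight $w_v=(2/(1-\gamma))^v$. Since $(1-\gamma)^v\ge1-\gamma v\ge1/2$, we have $w_v\le2^{v+1}$.

Let Φ be the weighted number of errors of $M$ in the buffers of this period. Initially Φ = 0. Each arriving example on which $M$ errs adds 1 to Φ. By (3), halving buffer $v$ decreases Φ by at most
$$\frac{w_v\,d(k)}{2\gamma(1-\gamma)}\le\frac{2^{v+1}d(k)}{\gamma}.$$
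Buffer $v$ receives at most $2^{j-v}$ examples, so it is halved at most $2^{j-v}/(2m)$ times. In particular, buffer $j$ is never halved. The total decrease is therefore at most
$$j\cdot\frac{2^jd(k)}{\gamma m}\le2(j+1)^2\,d(k)\,2^{\lfloor(1-\alpha)j\rfloor}.$$
At time $t$ we have Φ = 0, because $M$ is consistent with $T_t$. So this expression bounds the errors of $M$ in period $j$.

The same argument applies to each earlier period, and the bound increases with $j$. Summing over the $j+1$ periods gives the second term in the definition of $e(k,j)$. The first term is a bound because $t<2^{j+1}$. ∎

For a closed epoch $i$, let $E_i$ be the set of strings that arrived in epochs $1,\dots,i$ and that $M_i$ labels wrongly. Put $E_0=\emptyset$. We use two facts.

*Fact 1.* $|E_i|\le e_i$.

The epoch lies within a single period, and $\kappa(T_t)\le k_i$ at every time $t$ in it. Thus $M_i$ has at most $k_i$ states, and Lemma 2 applies at the last time of the epoch.

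*Fact 2.* $\sigma_{i,b}(Y\oplus Y')=\sigma_{i,b}(Y)+\sigma_{i,b}(Y')$, and $\sigma_{i,b}$ is injective on the subsets of $B_b$ of size at most $e_i$.

The identity holds because the field has characteristic 2. For injectivity, suppose that two such subsets differ in $z$ strings, where $1\le z\le2e_i$. The first $z$ coordinates of the checksum of their difference are obtained by applying the matrix $(\xi_b(x)^q)_{q\le z,\,x}$ to the all-ones vector. This is a Vandermonde matrix with distinct nonzero nodes, so the result is nonzero.

**Lemma 3.** *If $B_b$ is complete when epoch $i$ closes, then recover$(b)$ is well defined and returns $L\cap B_b$, where $L$ is the target.*

*Proof.* Fix $1\le h\le i$. Let $Y_h$ be the set of strings whose checksums have been added to $R_{h,b}$. No string arrives twice, so $R_{h,b}=\sigma_{h,b}(Y_h)$. We claim that
$$Y_h=\bigl[(H_h\oplus E_h)\oplus(H_{h-1}\oplus E_{h-1})\bigr]\cap B_b. \tag{5}$$

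The set $H_h\oplus E_h$ agrees with $L$ on the strings that arrived by the end of epoch $h$, and with $H_h$ on all other strings. The same is true with $h-1$ in place of $h$. Every $x\in B_b$ has arrived, and there are three cases.

1. *It arrived before epoch $h$.* Both sets in the brackets agree with $L$ on $x$, so $x$ is not in the right side. It was not added to the register.
2. *It arrived during epoch $h$.* It is in the right side exactly when it is in $L\oplus H_{h-1}$. This is the condition under which it was added.
3. *It arrived after epoch $h$.* It is in the right side exactly when it is in $H_h\oplus H_{h-1}$. Again this is the condition under which it was added.

This proves (5). Now assume that $D_{h-1}=E_{h-1}\cap B_b$, as is true for $h=1$. By (5) and Fact 2, the right side of (4) equals $\sigma_{h,b}(E_h)$. By Facts 1 and 2, the unique admissible solution is $D_h=E_h\cap B_b$.

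By induction, the subroutine returns $(H_i\oplus E_i)\cap B_b$. All of $B_b$ arrived by the end of epoch $i$, so this set is $L\cap B_b$. ∎

Let $M^*$ be the first DFSA that accepts $L$. It has $n$ states. By Lemma 3, no guess made at the close of an epoch comes later than $M^*$ in the list. Each of the finitely many automata before $M^*$ is wrong on some band. Every band eventually becomes complete, and infinitely many epochs close. Hence the guess is eventually always $M^*$.

### 3.4. Complexity analysis

Put $\mu=\min\{t,\ nt^{1-\alpha}\}$. By (2), every budget used up to time $t$ is less than $2\min\{n,t\ell\}$. A new epoch opens only when a period begins or the budget at least doubles. There are thus $O(\Lambda)$ epochs. The configuration has four parts.

- The summary has $O(\Lambda^2)$ buffers, each holding $O(t^\alpha)$ examples. It takes $O(t^\alpha\ell\Lambda^2)$ bits.
- Each $M_i$, and the guess, has at most $\min\{n,t\ell\}\le\mu\ell$ states. Together they take $O(\mu\ell\Lambda^2)$ bits.
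- Since $d(k_i)=O(n\Lambda)$, we have $e_i=O(\mu\Lambda^4)$. Register $R_{i,b}$ takes $O(e_i2^b)$ bits, and only bands with $2^b\le\ell$ are in use. All registers together take $O(\mu\ell\Lambda^5)$ bits.
- The time, counters, budgets and capacities take $O(\Lambda^2)$ bits.

We have proved the following.

**Theorem 2.** *For every rational α in (0, 1], the algorithm converges to a minimum DFSA on every complete sample of every regular language. Its guesses never have more than $n$ states, and its storage after $t$ examples is*
$$O\bigl((t^\alpha+\min\{t,\ nt^{1-\alpha}\})\ \ell\,\log^5(t\ell)\bigr).$$

This gives the positive half of Theorem 1. If α ≥ 1, use the algorithm with parameter 1. If 1/2 ≤ α < 1 and α(1+β) ≥ 1, put $\beta_0=(1-\alpha)/\alpha$. Then $0<\beta_0\le\min\{1,\beta\}$, and
$$\mu\le t^{1-\beta_0}(nt^{1-\alpha})^{\beta_0}=n^{\beta_0}t^\alpha\le n^\beta t^\alpha .$$

## 4. A lower bound on working storage

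The algorithm balances two costs: a larger summary permits smaller checksums. We now show that every learner faces such a balance. If it uses little storage while all examples are negative, it must use much storage on some other simple target. The argument does not assume that the learner is computable.

Fix $p\ge1$, and put $X=\{0,1\}^p$ and $N=2^p$.

*Definition.* A *run* is a finite, possibly empty, sequence of examples whose strings are distinct members of $X$. A learner is *within $s$ bits on $n$ states* if its configuration has fewer than $s$ bits after every run consistent with some DFSA of at most $n$ states. Fewer than $2^s$ configurations can then occur after such runs.

*Fact 3.* Suppose that a deterministic learner identifies all finite languages. Then two finite non-repeating sequences that label the same set of strings differently lead to different configurations.

To see this, complete both sequences with all remaining strings, labelled negative and in lexicographic order. The two continuations are identical, but the two targets are different finite languages.

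For $r=2^\rho\le N$, divide $X$ into $r$ *rows* $X_u=u\{0,1\}^{p-\rho}$, indexed by $u\in U=\{0,1\}^\rho$. For $P\subseteq U$, let $X_P$ be the union of the rows indexed by $P$. A union of $k\ge1$ rows is accepted with at most $kp+2$ states: at most $k\rho$ for the proper prefixes of the indices, $p-\rho+1$ to count the remaining letters, and one sink.

For $A\subseteq X$, let $c(A)$ be the configuration reached when the members of $A$ are presented as negative examples in lexicographic order.

**Theorem 3.** *Let $1\le k\le s\le S$ be integers. Suppose that a deterministic learner identifies all finite languages, is within $s$ bits on one state, and is within $S$ bits on $kp+2$ states. Then*
$$s\,S\ge kN/32 .$$

*Proof.* If $16s>N$, then $sS\ge sk>kN/16$. Otherwise choose a power of two $r$ with $8s\le r<16s$, and divide $X$ into $r$ rows.

We first find a configuration that leaves the learner unsure whether $k$ particular rows have been touched. A subset of $U$ is within Hamming distance $r/4$ of at most $2^{0.82r}$ subsets, by the entropy bound on binomial sums. Greedy selection therefore gives a family $\mathcal P$ of at least $2^{0.18r}>2^s$ subsets of $U$, any two of which differ in more than $r/4\ge2k$ elements.

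For each $P\in\mathcal P$, let $c_P$ be a most frequent value of $c(A)$ as $A$ ranges over the subsets of $X_P$. All these runs are consistent with the empty language, so at least a fraction $2^{-s}$ of the subsets give $c_P$.

Since $|\mathcal P|>2^s$, two distinct members $P,P'$ have the same value $c_P=c_{P'}=c$. After exchanging them if necessary, choose $J\subseteq P\setminus P'$ with $|J|=k$. Put $Z=X_J$, so that $|Z|=kN/r$. The configuration $c$ can be reached in two ways.

1. Some $A_0\subseteq X_{P'}$ has $c(A_0)=c$. This set is disjoint from $Z$.
2. By averaging, there is a set $O\subseteq X_P\setminus Z$ such that $c(O\cup D)=c$ for at least $2^{|Z|-s}$ subsets $D$ of $Z$.

For each of these sets $D$, start from $c$ and present $Z\setminus D$ as positive examples in lexicographic order. Call the resulting configuration $c'_D$.

By (1), $c'_D$ is reached by a run consistent with the language $Z$, which needs at most $kp+2$ states. Hence it has fewer than $S$ bits.

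By (2), $c'_D$ is also reached by a run on the fixed set $O\cup Z$ whose positive strings are exactly $Z\setminus D$. By Fact 3, different sets $D$ give different configurations.

It follows that $S\ge|Z|-s$. Therefore $2S\ge S+s\ge kN/r>kN/(16s)$. ∎

We can now finish the proof of Theorem 1. Suppose that a deterministic (α, β)-bounded learner, with constant $C$, identifies all regular languages. A nonempty run has $t\le N$ and $\ell=p+2$. If it is consistent with a DFSA, it extends to a complete sample for the language of that DFSA. So, for a sufficiently large constant $C'$, Theorem 3 applies with
$$s=\lceil C'N^\alpha(p+2)^C\rceil,\qquad S=\lceil(kp+2)^\beta s\rceil,$$
and any $1\le k\le s$. Let $p$ tend to infinity.

- Taking $k=1$ gives $N^{2\alpha+o(1)}\ge N/32$, so α ≥ 1/2.
- Taking $k=s$ gives $S\ge N/32$. Here $S=N^{\alpha(1+\beta)+o(1)}$, so α(1+β) ≥ 1.

This proves Theorem 1. ∎

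The lower bound needs very little disorder. Over the alphabet {0, 1}, we may precede every run in the proof by all shorter strings, labelled negative. Then $t<2N$, and all the complete samples used are sorted by length. Over this alphabet, Theorem 1 therefore remains true even if the teacher promises to present shorter strings first.

## 5. Randomized and polynomial-time versions

### 5.1. Randomized learners

A *randomized learner* is a probability distribution on deterministic learners. Its random choices are thus available at every step without charge. We require the storage bounds to hold for every outcome of those choices. The sample is fixed without knowledge of them.

**Theorem 4.** *Suppose that, on each complete sample of each finite language, a randomized learner converges to a correct guess with probability at least 2/3. If it is within $s$ bits on one state and within $S$ bits on $p+2$ states, for positive integers $s$ and $S$, then $s(S+1)\ge N/24$.*

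*Proof.* We may assume that $24s\le N$. Choose a power of two $r$ with $12s\le r<24s$, and divide $X$ into $r$ rows.

Choose $P\subseteq U$ uniformly, then $A\subseteq X_P$ uniformly, and independently choose $u\in U$ uniformly. Present $A$ as negative examples, then $X_u\setminus A$ as positive examples, then all remaining strings as negative examples. Use lexicographic order within each part. This is a complete sample for the finite language $X_u\setminus A$.

By averaging, fix a deterministic learner that obeys the storage bounds and succeeds with probability at least 2/3 on this distribution, conditioned on $u\in P$.

For a configuration $c$ of the form $c(A)$, let $F(c)$ be the set of indices $v\in U$ such that *every* $A'\subseteq X$ with $c(A')=c$ meets $X_v$. Before conditioning, $A$ meets the rows independently, each with probability at most 1/2. Hence
$$\Pr[c(A)=c]\le2^{-|F(c)|}.$$
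The expectation of $|F(c(A))|$ is therefore at most the entropy of $c(A)$, which is at most $s$. It follows that
$$\Pr[\,u\in F(c(A))\mid u\in P\,]\le2s/r\le1/6 .$$

Thus, with conditional probability at least 1/2, the learner succeeds and $u\notin F(c(A))$. Fix $u$ and $O=A\setminus X_u$ so that this probability remains at least 1/2. The set $D=A\cap X_u$ is still uniform, so at least $2^{N/r-1}$ choices of $D$ have both properties.

For each such $D$, consider the configuration after the positive examples. Since $u\notin F(c(A))$, it can also be reached by a run consistent with the language $X_u$. It therefore has fewer than $S$ bits. These configurations are distinct, because the rest of the sample does not depend on $D$ and the learner converges to the different languages $X_u\setminus D$. Hence $S+1\ge N/r>N/(24s)$. ∎

The targets whose storage is bounded in Theorem 4 have $n\le\ell=p+2$. Consequently, for α < 1/2, no such randomized learner has storage even as small as $2^{o(n+\ell)}t^\alpha$.

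### 5.2. Polynomial-time learners

With α = 1, polynomial time is easy. The learner stores all examples and finds the largest length up to which every string has arrived. It then applies the algorithm of Trakhtenbrot and Barzdin (1973), which constructs a minimum consistent DFSA from such a sample in time polynomial in the sample's size. We show that any smaller exponent would have cryptographic consequences.

We use two published results. Here PAC learning is distribution-free and allows arbitrary hypotheses that can be evaluated in polynomial time.

- Vadhan (2017) showed that a class is PAC learnable in polynomial time if it has a polynomial-time test of the following kind. The test receives a specified polynomial number of labelled instances. For every sequence of instances, it accepts with probability at least 2/3 when the labels agree with a member of the class, and with probability at most 1/3 when the labels are independent random bits.
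- Kearns and Valiant (1994) showed that polynomial-time PAC learning of DFSA on binary strings of a given length yields probabilistic polynomial-time algorithms for factoring Blum integers and inverting RSA.

**Theorem 5.** *Suppose that a deterministic learner identifies all finite languages, is (α, β)-bounded for some α < 1 and some β, and updates in time polynomial in $t$ and $\ell$. Then DFSA are PAC learnable in polynomial time. In particular, Blum integers can be factored in probabilistic polynomial time.*

*Proof.* We construct Vadhan's test for $n$-state automata on $\{0,1\}^p$. Since α < 1, we can choose $t$, polynomial in $n$ and $p$, with
$$Cn^\beta t^\alpha(p+2)^C<t-2 .$$
Given $t$ labelled strings, reject if some string has both labels. Otherwise delete all but the first occurrence of each string and run the learner. Accept if its final configuration has fewer than $t-2$ bits. This takes polynomial time.

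Labels that agree with an $n$-state automaton are always accepted, by the storage bound. For any fixed sequence of strings, Fact 3 shows that different accepted label vectors lead to different configurations. Fewer than $2^{t-2}$ label vectors are therefore accepted. Random labels are accepted with probability less than 1/4, and the two cited results apply. ∎

Thus, if factoring Blum integers is hard, the least exponent of $t$ for deterministic learners is 1 in polynomial time, while it is 1/2 with unrestricted time.

Two questions remain. We do not know whether the second condition of Theorem 1, α(1+β) ≥ 1, is necessary for randomized learners. We have also not determined the optimal factors in $\ell$ and $\log t$ that accompany $n\sqrt t$.
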